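# WHEN ONE-STEP METHODS ARE OPTIMAL AMONG MONOTONICITY PRESERVING GENERAL LINEAR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold factor of a time stepping method determines the step sizes for which it preserves monotonicity on linear autonomous problems. We ask when the optimal threshold factor of explicit $s$-stage methods can be raised by using solution values from earlier steps. For order $2m-1$ and $s\ge 1024m/25$ we prove that it cannot, however many steps are used. For order $2m$ and the same $s$, unlimited steps are worth exactly one additional stage. The constant is best possible: both statements fail when $2m-1\le s\le 1024m/25-A\sqrt m$, where $A$ is an absolute constant. For orders three and four, with $s\ge3$, they hold if and only if $s\ge15$. It follows that, for $n\ge4$, the known third-order strong stability preserving Runge–Kutta method with $n^2$ stages is optimal among explicit multistep Runge–Kutta methods with the same order and number of stages.

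## 1. Introduction

We consider explicit time integration of the linear autonomous system

$$\mathbf u'=\mathbf L\mathbf u,\qquad \mathbf u(0)=\mathbf u_0, \tag{1}$$

where $\|\mathbf I+h\mathbf L\|\le1$ in some induced norm for $0<h\le h_{\rm FE}$. Following Ketcheson [8], by an explicit $s$-stage, $k$-step general linear method for (1) we mean a recurrence

$$\mathbf u_n=\psi_1(h\mathbf L)\mathbf u_{n-1}+\dots+\psi_k(h\mathbf L)\mathbf u_{n-k}, \tag{2}$$

in which the $\psi_i$ are polynomials of degree at most $s$. The method has order (at least) $p$ if

$$\sum_{i=1}^k\psi_i(z)e^{-(i-1)z}=e^z+\mathcal O(z^{p+1}). \tag{3}$$

Its *threshold factor* $R$ is the supremum of the $t>0$ for which the $\psi_i$ and all their derivatives are nonnegative on $[-t,0]$, or zero if there is no such $t$. For $0<h\le Rh_{\rm FE}$ one has the monotonicity property $\|\mathbf u_n\|\le\max_i\|\mathbf u_{n-i}\|$.

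The *optimal threshold factor* $R_{s,k,p}$ is the supremum of $R$ over all methods with $s$ stages, $k$ steps and order $p$. It is nondecreasing in $k$ and at most $s$ [8, Theorem 2], so it has a limit $R_{s,\infty,p}$. It also bounds the strong stability preserving (SSP) coefficient, which plays the role of $R$ for nonlinear problems.

One-step methods were studied by Kraaijevanger [11], who showed that for $s\ge p$ there is a unique optimal polynomial, and that $R_{n^2,1,3}=n^2-n$. Ait-Haddou [1] connected the one-step problem with quadrature for the Poisson distribution and bounded $R_{s,1,p}$ by zeros of Laguerre polynomials. He also proved [1, Theorem 3] that

$$R_{s+1,1,2m}=R_{s,1,2m-1}\qquad(s\ge2m-1). \tag{4}$$

For one-stage methods, Németh and Ketcheson [13] used linear programming duality to analyze the limit $k\to\infty$.

Less is known when both $s$ and $k$ exceed one. Values for $s\le10$ were computed in [8], and a formula for $R_{s,k,2}$ was proved in [3]. On the basis of such computations, Ketcheson conjectured that for odd $p$ the limit $R_{s,\infty,p}$ is reached at a finite number of steps $k_0(s,p)$; see [9]. In the tables of [8] a second step is valuable at every order above one. For instance, $R_{9,2,3}\approx6.674$, whereas $R_{9,1,3}=6$.

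In the present work we ask whether this advantage persists when there are more stages. It does not. We prove that if $s\ge\frac{1024}{25}m$, then

$$R_{s,k,2m-1}=R_{s,1,2m-1}\quad\text{for all }k, \tag{5}$$

$$R_{s,\infty,2m}=R_{s+1,1,2m}. \tag{6}$$

In particular, $k_0(s,2m-1)=1$ in this range. We also prove that the constant $1024/25$ cannot be lowered. At high order, therefore, earlier steps lose their advantage at $512/25=20.48$ stages per unit of order. For $m=2$ the change occurs at exactly fifteen stages, a little beyond the range tabulated in [8].

The main idea is that moving back one step acts on the polynomials of the dual linear program as $e^{-r\Delta}$, where $\Delta$ is the forward difference and $r$ is the threshold factor. This operator moves the zeros of the optimal one-step dual polynomial to the right. Earlier steps are useless precisely when all of these zeros reach $s$.

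In Section 2 we prove this criterion. We apply it to orders three and four in Section 3, and to arbitrary order in Section 4. Section 5 contains concluding remarks.

## 2. A criterion for the optimality of one-step methods

Throughout the rest of the paper,

$$p=2m-1\le s,\qquad r=R_{s,1,p},\qquad I=\{0,1,\dots,s\},$$

and $\mathbb P_q$ denotes the real polynomials of degree at most $q$. We have $1\le r\le s$, the lower bound being given by the Taylor polynomial of $e^z$.

**2.1. The order conditions.** For $t>0$, write

$$\psi_i(z)=\sum_{j=0}^s\gamma_{ij}\Bigl(1+\frac zt\Bigr)^j,\qquad \gamma_{ij}=\frac{t^j}{j!}\psi_i^{(j)}(-t). \tag{7}$$

By Taylor's formula, $R\ge t$ if and only if all $\gamma_{ij}\ge0$. If $R>t$ and $\psi_i\ne0$, then $\gamma_{ij}>0$ for $0\le j\le\deg\psi_i$.

Let $\Delta f(x)=f(x+1)-f(x)$. For a polynomial $f$, define

$$f_t(x)=e^{-t\Delta}f(x)=e^{t}\sum_{n\ge0}\frac{(-t)^n}{n!}f(x+n),\qquad E_tf=e^{t\Delta}f(0)=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}f(j). \tag{8}$$

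Thus $f_t$ has the same leading term as $f$, and $E_t$ is the Poisson expectation. For $k=1$, the quadrature and duality in the next lemma appear in [1]. The duality argument is also used in [13].

**Lemma 1.** *Let $t>0$.*

(i) *The method (7) has order $q$ if and only if*

$$\sum_{i,j}\gamma_{ij}\,f_{(i-1)t}(j)=E_tf\qquad\text{for all }f\in\mathbb P_q. \tag{9}$$

(ii) *If $R_{s,k,q}\le t$, where $1\le k\le\infty$, then there is a nonzero $f\in\mathbb P_q$ such that $E_tf\le0$ and $f_{it}\ge0$ on $I$ for all integers $0\le i<k$.*

*Proof.* Substitute $z=t\Delta$ in the order conditions, apply both sides to $f$, and evaluate at $0$. On $\mathbb P_q$ we have $\Delta^{q+1}=0$, and the functionals $\Delta^nf(0)$, $0\le n\le q$, are independent. This gives (i).

For (ii), first let $k$ be finite. With any $t'>t$ in place of $t$, the system (9) has no nonnegative solution. Farkas' lemma gives $f$ with $E_{t'}f<0$ and $f_{it'}\ge0$ on $I$ for $0\le i<k$. Normalize $f$ and take a convergent subsequence as $t'\downarrow t$. For $k=\infty$, take a further limit of the normalized polynomials obtained for finite $k$. $\square$

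**2.2. The optimal one-step method.** Let $\psi(z)=\sum_j\nu_j(1+z/r)^j$ be the optimal one-step polynomial, and let $Z=\{j\in I:\nu_j>0\}$. By (9),

$$\sum_{j\in Z}\nu_jf(j)=E_rf\qquad(f\in\mathbb P_p). \tag{10}$$

**Definition 1.** A *certificate* is a nonzero $f\in\mathbb P_p$ such that $f\ge0$ on $I$ and $E_rf\le0$. By (10), the last condition may be replaced by $f=0$ on $Z$, and then $E_rf=0$.

Certificates exist by Lemma 1. The description of $Z$ below is essentially [1, Theorem 4]. We also need a description of all certificates, since $Z$ may have fewer than $p$ points.

**Lemma 2.** *There are points $z_1<\dots<z_m=s$ of $Z$ such that $z_{l+1}\ge z_l+2$ and $Z\subset\bigcup_l\{z_l,z_l+1\}$. The polynomial*

$$F(x)=(s-x)\prod_{l=1}^{m-1}(x-z_l)(x-z_l-1) \tag{11}$$

*is a certificate, and every certificate has the form*

$$f=bF-\sum_{l=1}^{m-1}b_lG^l,\qquad G^l(x)=\frac{F(x)}{z_l+1-x},\qquad b>0,\quad b_l\ge0. \tag{12}$$

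*Proof.* The certificates, together with $0$, form a polyhedral cone, which is pointed because $|I|>p$. A generator of an extreme ray vanishes at $p$ points of $I$, so it has degree $p$ and no zero beyond $s$. Its leading coefficient is negative, since otherwise its expectation would be positive. Hence every certificate has degree $p$ and negative leading coefficient.

Put $z_1=\min Z$, and let $z_{l+1}$ be the least point of $Z$ that is at least $z_l+2$, as long as there is one. The product of all the factors $(x-z_l)(x-z_l-1)$ vanishes on $Z$ and is nonnegative on the integers, so it has positive expectation. By (10) its degree exceeds $p$. Thus at least $m$ points are selected.

Let $f$ be a certificate, and choose $x_0<z_1$ with $f(x_0)>0$. If $z_m<s$, then $f(z_l)=0$ and $f(z_l+1)\ge0$ for all $l\le m$. The divided difference of $f$ at the $p+2$ points $x_0,z_1,z_1+1,\dots,z_m,z_m+1$ is then positive, which is impossible. So $z_m=s$, and $F$ is a certificate.

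Finally, $F$ and the $G^l$ form a basis of the polynomials in $\mathbb P_p$ that vanish at $z_1,\dots,z_m$. Comparing leading coefficients gives $b>0$. Evaluating at $z_l+1$, where $G^l<0$ and the other basis elements vanish, gives $b_l\ge0$. $\square$

The polynomial $P(x)=(s+1-x)F(x)$ is monic of degree $2m$, is nonnegative on the integers, and vanishes on $Z$. If $f\in\mathbb P_{2m}$ has $\beta$ as its coefficient of $x^{2m}$, then (10) applied to $f-\beta P$ gives

$$E_rf=\sum_{j\in Z}\nu_jf(j)+\beta E_rP,\qquad E_rP>0. \tag{13}$$

**2.3. The motion of the zeros.** Call a nonconstant polynomial *separated* if its zeros are real and simple and any two differ by at least $1$. Both $F$ and the $G^l$ are separated. Preservation of this property by difference operators is due to Fisk [5, Lemma 8.27] and to Brändén, Krasikov and Shapiro [2]. We include a proof of the case we need.

**Lemma 3.** *If $f$ is separated, then so is $f_t$ for $t\ge0$, and each zero of $f_t$ is a nondecreasing function of $t$.*

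*Proof.* By continuity we may assume that the zeros $x_1<\dots<x_n$ of $f$ have gaps greater than $1$. The ratio $f(x+1)/f(x)$ tends to $+\infty$ as $x\downarrow x_a$, vanishes at $x_{a+1}-1$, and tends to $1$ as $x\to\infty$. For $\delta>0$ it therefore takes the value $1+1/\delta$ in each interval $(x_a,x_{a+1}-1)$ and in $(x_n,\infty)$. So the operator $1-\delta\Delta$ moves each zero to the right and keeps the gaps greater than $1$. Now use $e^{-t\Delta}=\lim_N(1-t\Delta/N)^N$ and the semigroup property. $\square$

**Definition 2.** We denote by $\xi$ the smallest zero of $F_r=e^{-r\Delta}F$.

The commutator of $\Delta$ with multiplication by $x$ is the unit shift, which commutes with $\Delta$. Hence

$$f(x)=(c-x)g(x)\quad\Longrightarrow\quad f_t(x)=(c-x)g_t(x)+t\,g_t(x+1). \tag{14}$$

The next proof counts sign changes as in the classical Budan–Fourier theorem.

**Lemma 4.** *If some certificate $f$ satisfies $f_r\ge0$ on $I$, then $\xi\ge s$.*

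*Proof.* We first show that $f_r(\xi)\le0$. By Lemma 3, the monic polynomial $G^l_r$ of even degree is separated. If $y$ is its smallest zero, then (14) gives $F_r(y)=rG^l_r(y+1)\le0$. Since $F_r$ is positive near $-\infty$, we get $\xi\le y$, and so $G^l_r(\xi)\ge0$. Now (12) gives $f_r(\xi)\le0$. It remains to show that $f_r>0$ on $(-\infty,s)$.

Since $f(z_l)=0$ for $l\le m$ and $f(z_l+1)\ge0$ for $l<m$, signs can be assigned to the zero terms of $f(0),f(1),\dots$ so as to give at least $p-1$ sign changes. As $t\downarrow0$, (8) shows that
$$f_t(j)\sim(-t)^nf(j+n)/n!,$$
where $n\ge0$ is least with $f(j+n)\ne0$. Thus, for small $t>0$, each nonzero term keeps its sign and each zero term acquires the sign opposite to that of its successor.

This assignment maximizes the number of sign changes. Indeed, it gives a change after every term in a run of zeros, and the parity of the number of changes between two nonzero terms is fixed. So $f_t$ has at least $p-1$ sign changes on the nonnegative integers.

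We have $f_t=\lim_N(1+(r-t)\Delta/N)^Nf_r$. For large $N$, each factor replaces the terms of a sequence by convex combinations of a term and its successor, which cannot increase the number of sign changes. Hence $f_r$ also has at least $p-1$ sign changes on the nonnegative integers. As $f_r$ is eventually negative and $p$ is odd, it has the signs $-,+,\dots,+,-$ at some integers $0\le j_1<\dots<j_p$.

By hypothesis, $j_1>s$ and $f_r(s)\ge0$. So $f_r$ has one zero in $[s,j_1)$ and $p-1$ zeros in $(j_1,j_p)$. These are all its zeros, and therefore $f_r>0$ on $(-\infty,s)$. $\square$

**2.4. The criterion.** We can now decide whether earlier steps are useful by looking only at the optimal one-step method.

**Theorem 1.** *Let $p=2m-1\le s$. The following are equivalent:*

(a) $\xi\ge s$;

(b) $R_{s,k,p}=R_{s,1,p}$ *for all* $k$;

(c) $R_{s,2,p}=R_{s,1,p}$;

(d) $R_{s,\infty,p+1}=R_{s+1,1,p+1}$.

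*If they fail, the left sides of* (c) *and* (d) *exceed the right sides. If $\xi>s$, then $(\psi,0,\dots,0)$ is the only optimal $s$-stage, $k$-step method of order $p$, for every $k$.*

*Proof.* By (4), the right side of (d) is $r$. We first show that always

$$R_{s,\infty,2m}\ge r. \tag{15}$$

Applying (13) to $x(x-1)\cdots(x-2m+1)$ shows that $c=1-\psi^{(2m)}(0)$ is positive. For $k\ge2$ put

$$\psi_k=\frac{c}{(k-1)^{2m}},\qquad \psi_1(z)=\psi(z)-\psi_k\sum_{n=0}^{2m-1}\frac{(-(k-1)z)^n}{n!},$$

and let the other $\psi_i$ vanish. This $s$-stage method has order $2m$, and $\psi_1\to\psi$ as $k\to\infty$. Since $s\in Z$, we have $\psi^{(j)}(-t)>0$ for $j\in I$ and $0<t<r$. So the method has threshold factor at least $t$ when $k$ is large, which proves (15).

Assume (a). By Lemma 3, $F_{ir}>0$ on $(-\infty,\xi)$ for all $i\ge1$. Take a method of order $p$ with $R\ge r$, and apply (9) with $t=r$ and $f=F$. All terms on the left are nonnegative, and the right side is zero. Hence $\gamma_{ij}=0$ whenever $i\ge2$ and $j<\xi$.

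If $R>r$, then $\gamma_{i0}=0$ forces $\psi_i=0$ for $i\ge2$, contrary to the definition of $r$. This proves (b). If $\xi>s$, then $\psi_i=0$ for $i\ge2$ even when $R=r$, which gives the uniqueness statement.

Clearly (b) implies (c). Together with (15) and $R_{s,k,p+1}\le R_{s,k,p}$, it also implies (d). Lemmas 1(ii) and 4 show that (c) implies (a).

Finally, assume (d). Lemma 1(ii) gives a nonzero $f\in\mathbb P_{2m}$ with $E_rf\le0$ and $f_{ir}\ge0$ on $I$ for all $i\ge0$. Its coefficient $\beta$ of $x^{2m}$ is also the coefficient of $t^{2m}$ in $f_t(0)$, so $\beta\ge0$. Then (13) forces $\beta=0$. Thus $f$ is a certificate, and Lemma 4 gives (a). $\square$

## 3. Methods of order three and four

For $m=2$ the criterion can be decided for every $s$.

**Theorem 2.** *If $s\ge15$, then $R_{s,k,3}=R_{s,1,3}$ for all $k$, and $R_{s,\infty,4}=R_{s+1,1,4}$. If $3\le s\le14$, then $R_{s,2,3}>R_{s,1,3}$ and $R_{s,\infty,4}>R_{s+1,1,4}$.*

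*Proof.* Put $a=z_1$ and $d=s-r$. Applying (10) to $s-x$ shows that $d>0$. We have
$$E_r[(s-x)(x-c)]=d(r-c)-r.$$
By (10), this is nonnegative for $c=a$ and negative for $c=a+1$. Therefore

$$a=r-\frac rd-\theta=s+1-d-\frac sd-\theta,\qquad 0\le\theta<1. \tag{16}$$

The second and third central moments of the Poisson distribution both equal $r$. With (16), this gives $0=E_rF=dr-r-r^2/d-d\theta(1-\theta)$, or

$$s=d^2\Bigl(1-\frac{\theta(1-\theta)}r\Bigr). \tag{17}$$

In particular, $d\ge\sqrt s$.

Let $g(x)=(x-a)(x-a-1)$. Then $g_r(x)=(x-r-a-\frac12)^2-r-\frac14$, and (14) gives
$$F_r(x)=(s-x)g_r(x)+rg_r(x+1).$$
Let $y$ be the smaller zero of $g_r$; the other exceeds $y+1$. If $y>s+1$, then $F_r>0$ on $(-\infty,s]$, so $\xi>s$. If $y<s+1$, then $F_r(\min\{y,s\})<0$, so $\xi<s$. Moreover,

$$y-s-1=a-\Lambda,\qquad \Lambda=d+\tfrac12+\sqrt{s-d+\tfrac14}.$$

As a function of $d\le s$, $\Lambda$ is increasing. Since $d\ge\sqrt s$, it follows that $2\sqrt s\le\Lambda\le2d$.

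By (16), $a\le(\sqrt s-1)^2$. For $3\le s\le13$ this is less than $2\sqrt s$. For $s=14$ it gives $a\le7<2\sqrt{14}$. So $\xi<s$ for $3\le s\le14$.

Now let $s\ge15$. From (17) and $r\ge1$ we get $d\le\sqrt{4s/3}$, and hence $r>10$. Using (17) again gives $d<1.013\sqrt s$. Thus
$$a>s-2.013\sqrt s,\qquad \Lambda<2.026\sqrt s.$$
For $s\ge17$ these imply $a>\Lambda$. For $s=15$ they imply $a\ge8>\Lambda$. For $s=16$ we have $r=12$ by [11], so $a=9$ and $\Lambda=8$. Hence $\xi>s$ for all $s\ge15$, and Theorem 1 completes the proof. $\square$

Theorem 2 has a consequence for nonlinear problems. The SSP coefficient of an explicit multistep Runge–Kutta method with $s$ stages, $k$ steps and order $p$ is at most $R_{s,k,p}$ [3, Section 3]. On the other hand, Ketcheson [7, Theorem 3] constructed third-order Runge–Kutta methods with $n^2$ stages and SSP coefficient $n^2-n$.

**Corollary 1.** *For $n\ge4$, the largest SSP coefficient among explicit third-order multistep Runge–Kutta methods (as defined in [3]) with $n^2$ stages and any number of steps is $n^2-n$. It is attained by the one-step method of [7].*

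For $n=2,3$, two-step methods with larger SSP coefficients are reported in [3, Table 2]. For $n=3$, the earlier two-step search in [10] had returned a Runge–Kutta method.

## 4. Methods of arbitrary order

For general $m$ we have no formula for the points $z_l$. We first express $\xi$ approximately in terms of the ratio $F(x+1)/F(x)$. We then estimate this ratio by comparison with Charlier polynomials.

**4.1. Location of the smallest zero.** Define

$$H(x)=x+r\,\frac{F(x+1)}{F(x)},\qquad M=\sup_{x<z_1-1}H(x).$$

The lower bound in the next lemma is a barrier argument in the spirit of [12]. Its proof follows the characteristics of a discrete Burgers equation, by analogy with the treatment of zeros under the heat flow (see, e.g., [6]).

**Lemma 5.** *The function $H$ is concave on $(-\infty,z_1)$, and*
$$M+1\le\xi\le M+1+2\sqrt{2r}.$$

*Proof.* Let $x_1(t)<\dots<x_p(t)$ be the zeros of $F_t$. They are simple, hence smooth in $t$. By partial fractions and Lemma 3,

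$$u(x,t):=\frac{F_t(x+1)}{F_t(x)}=1-\sum_a\frac{w_a}{x_a-x},\qquad w_a=\prod_{b\ne a}\Bigl(1+\frac1{x_a-x_b}\Bigr)\ge0.$$

Thus $u$ is concave in $x$ on $(-\infty,x_1)$, and it decreases from $1$ to $0$, with negative derivative, on $(-\infty,x_1-1]$. From $\partial_tF_t=-\Delta F_t$ we obtain $\dot x_a=w_a$ and
$$\partial_tu(x,t)=u(x,t)\bigl(u(x,t)-u(x+1,t)\bigr)\qquad(x<x_1-1).$$

Fix $\omega\in(0,1)$. Define $X(t)<x_1(t)-1$ by $u(X(t),t)=\omega$, and put $\delta=x_1-1-X>0$. With $d_a=x_a-X\ge1+\delta$, implicit differentiation gives

$$\dot X=\omega\,\frac{\sum_aw_a/(d_a(d_a-1))}{\sum_aw_a/d_a^2},\qquad\text{so}\qquad \omega\le\dot X\le\omega\Bigl(1+\frac1\delta\Bigr). \tag{18}$$

Hence $\xi-1>X(r)\ge X(0)+r\omega=H(X(0))$. As $\omega$ varies, $X(0)$ ranges over $(-\infty,z_1-1)$. This proves the lower bound.

For the upper bound, note that

$$\dot x_1=\prod_{b\ge2}\Bigl(1-\frac1{x_b-x_1}\Bigr)\le\prod_{b\ge2}\Bigl(1-\frac1{d_b}\Bigr)=\frac{\omega}{1-1/d_1}=\omega\Bigl(1+\frac1\delta\Bigr).$$

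With (18), this gives $\dot\delta\le1/\delta$. Choose $\omega$ so that $\delta(r)=\sqrt{2r}$. Then $\delta(t)\ge\sqrt{2t}$ for $0\le t\le r$, and (18) gives $X(r)\le H(X(0))+\sqrt{2r}$. Since $\xi=X(r)+1+\sqrt{2r}$, the upper bound follows. $\square$

**4.2. The size of the one-step threshold factor.** Let $C_n$ be the monic Charlier polynomials, orthogonal for the inner product $\langle f,g\rangle=E_t[fg]$. They satisfy [4]

$$C_{n+1}=(x-t-n)C_n-ntC_{n-1},\qquad \Delta C_n=nC_{n-1},\qquad \|C_n\|^2=n!\,t^n. \tag{19}$$

For $\phi_n=C_n/\|C_n\|$ we have $\Delta\phi_n=\alpha_n\phi_{n-1}$, where $\alpha_n=\sqrt{n/t}$. We shall use the quadratic form
$$B(g)=E_t[g(x)g(x+1)]=\langle g,g+\Delta g\rangle.$$

Part (ii) of the next lemma is a weak form of the upper bound in [1]. Part (i) takes the place of the lower bound in [1], which loses too much when $m$ is proportional to $s$.

**Lemma 6.** (i) *If $s\ge16m$, then $\sqrt s\le\sqrt r+\sqrt{m-3/4}$.*

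(ii) *If $s\le41m$, then $\sqrt r+\sqrt m\le\sqrt s+9$.*

*Proof.* (i) Since $F\ge0$ on $I$ and $F<0$ beyond $s$, the function
$$t^{-s}e^tE_tF=\sum_jF(j)\,t^{j-s}/j!$$
is nonincreasing in $t$. It vanishes at $r$. Take $t=\max\{r,9m\}$, so that $E_tF\le0$.

Let $n=m-1$. We have $\alpha_j\le\frac13$ for $j\le n$, so $B$ is positive definite on $\mathbb P_n$. For $g=\sum_{j\le n}c_j\phi_j$,

$$(n+\tfrac14)B(g)-tB(\Delta g)=\sum_{j=0}^n(n-j+\tfrac14)c_j^2+\sum_{j=1}^n(n-j+\tfrac54)\alpha_jc_{j-1}c_j.$$

Since $\alpha_j|c_{j-1}c_j|\le\frac16(c_{j-1}^2+c_j^2)$, the right side is at least $\frac23\sum_j(n-j)c_j^2\ge0$. The triangle inequality for the norm $\sqrt B$ now gives
$$tB(g+\Delta g)\le\bigl(\sqrt t+\sqrt{m-3/4}\bigr)^2B(g).$$

Take $g=\prod_{l<m}(x-z_l-1)$, so that $F(x)=(s-x)g(x)g(x+1)$. The identity $E_t[xf(x)]=tE_t[f(x+1)]$ gives
$$0\ge E_tF=sB(g)-tB(g+\Delta g).$$
Therefore $\sqrt s\le\sqrt t+\sqrt{m-3/4}$. Since $s\ge16m$, this excludes $t=9m$, and so $t=r$.

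(ii) The case $m=1$ follows from $r\le s$. Otherwise take $t=r$, $N=\lceil\sqrt m\,\rceil\ge2$, and $g=\phi_{m-N}+\dots+\phi_{m-1}$. By (10), $E_r[(s-x)g^2]\ge0$. With (19), this gives
$$sN\ge\langle g,xg\rangle\ge(N-1)\bigl(\sqrt r+\sqrt{m-N}\bigr)^2.$$
Hence $\sqrt r+\sqrt{m-N}\le(1+1/N)\sqrt s\le\sqrt s+7$. Finally, $\sqrt m-\sqrt{m-N}\le N/\sqrt m\le2$. $\square$

**4.3. Comparison with Charlier polynomials.** From now on the Charlier parameter is $t=r$. Put

$$\varepsilon=\sqrt{m/r},\qquad y_\zeta=r+m-\sqrt{mr}\,\Bigl(\zeta+\frac1\zeta\Bigr),\qquad \Phi(\varepsilon,\zeta)=1+\varepsilon^2\zeta^2-\varepsilon\Bigl(2+3\zeta+\frac1\zeta\Bigr).$$

These quantities satisfy

$$y_\zeta+r(1-\varepsilon\zeta)^2=(\sqrt r+\sqrt m)^2+r\,\Phi(\varepsilon,\zeta). \tag{20}$$

**Lemma 7.** (i) *If $\varepsilon\le\frac15$ and $\zeta=\frac35$, then $y_\zeta<z_1$ and*
$$H(y_\zeta-1)\ge(\sqrt r+\sqrt m)^2+r\,\Phi(\varepsilon,\zeta)-5.$$

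(ii) *If $\frac16\le\varepsilon\le\frac25$, $\frac12\le\zeta\le\frac34$, and $m$ exceeds an absolute constant, then $y_\zeta<z_1$ and*
$$H(y_\zeta-1)=(\sqrt r+\sqrt m)^2+r\,\Phi(\varepsilon,\zeta)+\mathcal O(1),$$
*with an absolute implied constant.*

*Proof.* In both cases $\varepsilon\le\frac25$ and $\frac12\le\zeta\le\frac34$. Let $\sigma(x)=\prod_{l=1}^m(x-z_l-1)$, so that $P(x)=\sigma(x)\sigma(x+1)$ and

$$\frac{F(x+1)}{F(x)}=\frac{\sigma(x+1)}{\sigma(x)}\cdot\frac{\sigma(x+2)}{\sigma(x+1)}\cdot\frac{s+1-x}{s-x}. \tag{21}$$

*Step 1: $\sigma$ is close to $C_m$.* Applying (13) to $C_m^2$ gives $B(\sigma)=E_rP\le\|C_m\|^2$. Write $\sigma/\|C_m\|=\phi_m+\chi$, where $\chi=\sum_{n<m}c_n\phi_n$. Then
$$1\ge B(\phi_m+\chi)=1+\|\chi\|^2+\langle\chi,\Delta\phi_m+\Delta\chi\rangle.$$
Since $\Delta$ has norm $\varepsilon$ on $\mathbb P_m$, it follows that

$$\|\chi\|\le\frac{\varepsilon}{1-\varepsilon}. \tag{22}$$

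*Step 2: ratios of Charlier polynomials.* Let $D=\sqrt{mr}/\zeta$. Then $D\le r$ and $y_\zeta=r+m-D-mr/D$. Fix $x\le y_\zeta$, and put
$$D_n=-\frac{C_{n+1}(x)}{C_n(x)},\qquad \rho_0=0,\qquad \rho_n=\frac n{D_{n-1}}.$$
By (19), $D_n=r+n-x-r\rho_n$. Induction shows that these numbers are well defined for $n\le m$ and that
$$D_n\ge r-x-n(r/D-1)\ge D+(m-n)(r/D-1)\ge D.$$
Consequently, for $0\le n\le m$,

$$\frac{C_n(x+1)}{C_n(x)}=1-\rho_n,\qquad 0\le\rho_n\le\varepsilon\zeta,\qquad \Bigl|\frac{\phi_n(x)}{\phi_m(x)}\Bigr|\le\zeta^{m-n}. \tag{23}$$

The last bound uses $|\phi_n/\phi_{n+1}|=\sqrt{(n+1)r}/D_n\le\zeta$ for $n<m$.

Subtracting $\rho_nD_{n-1}=n$ from $\rho_{n+1}D_n=n+1$ gives
$$(\rho_{n+1}-\rho_n)D_n=1-\rho_n+r\rho_n(\rho_n-\rho_{n-1}).$$
Since $\rho_1\le1/D$ and $r\rho_n/D\le\zeta^2$, a second induction gives

$$0\le\rho_{n+1}-\rho_n\le\kappa:=\frac1{D(1-\zeta^2)}=\frac{\zeta}{\varepsilon r(1-\zeta^2)}\qquad(0\le n<m). \tag{24}$$

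*Step 3: the ratio for $\sigma$.* By (23),

$$\frac{\sigma(x)}{C_m(x)}=1+\sum_{n<m}c_n\frac{\phi_n(x)}{\phi_m(x)},\qquad \frac{\sigma(x+1)-(1-\rho_m)\sigma(x)}{C_m(x)}=\sum_{n<m}c_n(\rho_m-\rho_n)\frac{\phi_n(x)}{\phi_m(x)}.$$

Apply the Cauchy–Schwarz inequality to both sums, using (22)–(24) and
$$\sum_{j\ge1}\zeta^{2j}=\frac{\zeta^2}{1-\zeta^2},\qquad \sum_{j\ge1}j^2\zeta^{2j}=\frac{\zeta^2(1+\zeta^2)}{(1-\zeta^2)^3}.$$
With $\lambda=1-\varepsilon-\varepsilon\zeta/\sqrt{1-\zeta^2}>0.14$, we obtain $\sigma(x)/C_m(x)\ge\lambda/(1-\varepsilon)$ and

$$\Bigl|\frac{\sigma(x+1)}{\sigma(x)}-(1-\rho_m)\Bigr|\le\frac\eta r,\qquad \eta=\frac{\zeta^2\sqrt{1+\zeta^2}}{\lambda\,(1-\zeta^2)^{5/2}}. \tag{25}$$

*Step 4: proof of* (i). Here $\lambda\ge0.65$, $\eta<2$ and $r\ge25$. So for all $x\le y_\zeta$,
$$\sigma(x+1)/\sigma(x)\ge1-\varepsilon\zeta-2/r>0.$$
Since $\sigma(z_1+1)=0$, we have $y_\zeta<z_1$. By (21),
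$$H(y_\zeta-1)\ge y_\zeta-1+r(1-\varepsilon\zeta-2/r)^2\ge y_\zeta+r(1-\varepsilon\zeta)^2-5,$$
and (20) gives the claim.

*Step 5: proof of* (ii). Here $\eta=\mathcal O(1)$, so $y_\zeta<z_1$ follows in the same way for large $m$. Also $\kappa=\mathcal O(1/r)$. For $x\in[y_\zeta-1,y_\zeta]$, (24) gives
$$m=\rho_mD_{m-1}\le\rho_m(r+m-y_\zeta-r\rho_m+r\kappa),$$
which rearranges to
$$(\varepsilon\zeta-\rho_m)(\varepsilon/\zeta-\rho_m)\le\kappa\rho_m.$$
As $\rho_m\le\varepsilon\zeta$, this yields $0\le\varepsilon\zeta-\rho_m\le\kappa\zeta^2/(1-\zeta^2)$.

By (25), each of the first two factors in (21) is therefore $1-\varepsilon\zeta+\mathcal O(1/r)$ at $x=y_\zeta-1$. The third is $1+\mathcal O(1/r)$, because $s-y_\zeta\ge r-y_\zeta\ge r/6$. The claim follows from (20). $\square$

**4.4. The critical number of stages.** Lemmas 5–7 reduce the comparison of $\xi$ with $s$ to the sign of $\max_\zeta\Phi(\varepsilon,\zeta)$. This sign changes at $\varepsilon=5/27$, because of the factorizations

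$$\Phi\Bigl(\varepsilon,\frac35\Bigr)=\Bigl(1-\frac{27}5\varepsilon\Bigr)\Bigl(1-\frac{\varepsilon}{15}\Bigr),\qquad \Phi\Bigl(\frac5{27},\zeta\Bigr)=-\frac{(5\zeta-3)^2(15-\zeta)}{729\,\zeta}. \tag{26}$$

The corresponding value of $s/m$ is $(1+27/5)^2=1024/25$.

**Theorem 3.** *Let $m\ge1$ and $s\ge\frac{1024}{25}m$. Then*
$$R_{s,k,2m-1}=R_{s,1,2m-1}\quad\text{for all }k,\qquad R_{s,\infty,2m}=R_{s+1,1,2m}.$$
*For every $k$, the only optimal $s$-stage, $k$-step method of order $2m-1$ is the optimal one-step method.*

*Proof.* Lemma 6(i) gives $\sqrt r>\sqrt s-\sqrt m\ge\frac{27}5\sqrt m$. Thus $\varepsilon<5/27$, and $\Phi(\varepsilon,\frac35)>0$ by (26). Lemmas 5 and 7(i) now give
$$\xi\ge M+1>(\sqrt r+\sqrt m)^2-4.$$
On the other hand, by Lemma 6(i),
$$s\le\bigl(\sqrt r+\sqrt{m-3/4}\bigr)^2\le(\sqrt r+\sqrt m)^2-\frac34\Bigl(1+\frac1\varepsilon\Bigr)<(\sqrt r+\sqrt m)^2-\frac{24}5.$$
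So $\xi>s$, and Theorem 1 applies. $\square$

The last result shows that the constant in Theorem 3 is sharp.

**Theorem 4.** *There is an absolute constant $A$ such that, whenever*
$$2m-1\le s\le\frac{1024}{25}m-A\sqrt m,$$
*we have $R_{s,2,2m-1}>R_{s,1,2m-1}$ and $R_{s,\infty,2m}>R_{s+1,1,2m}$.*

*Proof.* By Theorem 1 it suffices to show that $\xi<s$. The hypothesis forces $\sqrt m>25A/1024$, so by taking $A$ large we may assume that $m$ exceeds any given absolute constant. The implied constants below do not depend on $A$.

Suppose first that $\varepsilon>\frac25$. The zeros of $F$ are $p$ distinct integers not exceeding $s$. For $x=s-d<z_1-1$ we therefore have $d>p$ and
$$\frac{F(x+1)}{F(x)}\le\prod_{b=0}^{p-1}\Bigl(1-\frac1{d-b}\Bigr)=1-\frac pd.$$
Hence $H(x)\le s+r-d-rp/d\le s+r-2\sqrt{rp}$. By Lemma 5 and $r\ge1$,
$$\xi-s\le\sqrt r\,\bigl(\sqrt r-2\sqrt p+4\bigr)<\sqrt r\,\Bigl(\frac52\sqrt m-2\sqrt{2m-1}+4\Bigr).$$
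This is negative for large $m$.

Now suppose that $\varepsilon\le\frac25$. The hypothesis gives $\sqrt s\le\frac{32}5\sqrt m-\frac5{64}A$. By Lemma 6(ii),

$$\sqrt r\le\frac{27}5\sqrt m-A',\qquad A'=\frac5{64}A-9. \tag{27}$$

We may assume $A'>0$. Then $\varepsilon>5/27>1/6$, so Lemma 7(ii) applies. The differences

$$\Phi(\varepsilon,\tfrac35)-\Phi(\varepsilon,\tfrac12)=\frac\varepsilon{30}+\frac{11\varepsilon^2}{100},\qquad \Phi(\varepsilon,\tfrac35)-\Phi(\varepsilon,\tfrac34)=\frac{7\varepsilon}{60}-\frac{81\varepsilon^2}{400}$$

are both at least $\varepsilon/30$. So for large $m$, $H(y_\zeta-1)$ is larger at $\zeta=\frac35$ than at $\zeta=\frac12$ and $\zeta=\frac34$. Since $H$ is concave and $y_\zeta$ increases with $\zeta$, we have $M=H(y_\zeta-1)$ for some $\zeta\in[\frac12,\frac34]$.

For $\varepsilon\le\frac25$ and $\zeta$ in this interval,
$$\partial_\varepsilon\Phi\le\frac9{20}-2-2\sqrt3<-5.$$
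Hence (26) and (27) give
$$r\,\Phi(\varepsilon,\zeta)\le-5r\Bigl(\varepsilon-\frac5{27}\Bigr)\le-\frac{25}{27}A'\sqrt r.$$
Since $s\le41m<7r$, Lemma 6(ii) also gives $(\sqrt r+\sqrt m)^2\le s+\mathcal O(\sqrt r)$. Combining these estimates with Lemmas 5 and 7(ii), we obtain
$$\xi\le s-\frac{25}{27}A'\sqrt r+\mathcal O(\sqrt r),$$
which is less than $s$ if $A$ is large enough. $\square$

## 5. Conclusion

For explicit methods of the form (2) with odd order $p\le s$, the value of earlier steps is decided by one zero of a polynomial constructed from the optimal one-step method. If a second step does not raise the threshold factor, then no number of steps does. This happens whenever $s\ge20.48(p+1)$, and the factor $20.48$ is sharp. In the same range, at order $p+1$, one more stage achieves exactly what unlimited steps achieve in the limit.

For $m\ge3$, Theorems 3 and 4 leave a window of $\mathcal O(\sqrt m)$ values of $s$. Theorem 1 decides each of them by a finite computation, but we have not shown that the answer changes only once as $s$ increases. Apart from Corollary 1, our results give only upper bounds on nonlinear SSP coefficients. They do not cover schemes that reuse old stage values in such a way that some $\psi_i$ has degree greater than $s$.
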